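# Empirical Processes of Interacting Particle Systems through Independent Poisson Trees

Claude

*Autonomous unpublished manuscript*

We give a short proof of the Glivenko–Cantelli and Donsker theorems of Del Moral and Ledoux for genetic type particle systems. The $N$-particle system is obtained exactly by pruning $N$ independent Poisson trees. Its fluctuation field is then the empirical process of an i.i.d. sample, evaluated at a random parameter which tends to a constant. Both theorems follow from the classical ones for i.i.d. variables, with no regularity condition on the mutation kernels.

KEY WORDS: Empirical processes; Interacting particle systems; Poisson branching trees; Glivenko–Cantelli and Donsker theorems.

## 1. INTRODUCTION

### 1.1. Background and Motivations

A genetic type particle system approximates a nonlinear flow of probability measures $\pi_n$ by the empirical measures $\pi_n^N$ of $N$ particles undergoing selection and mutation. Selection makes the particles dependent. Del Moral and Ledoux [8] showed that the uniform law of large numbers and the uniform central limit theorem nevertheless hold under the usual entropy conditions.

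Their proof of the Donsker theorem has two parts. The marginals are obtained from a central limit theorem on path space [6], and the covariance by inverting an integral operator. Tightness is obtained by splitting the error into $n+1$ local terms, each of which is symmetrized and chained conditionally on the past. The random radii in the resulting entropy integrals are controlled by the particle Glivenko–Cantelli theorem, applied to classes of squares.

The first part can be replaced by a martingale central limit theorem (Del Moral and Miclo [9], Del Moral [5, Chap. 9]), or by an induction based on conditional central limit theorems (Chopin [4], Douc and Moulines [10]). These arguments need no densities for the mutation kernels. The shortest earlier route to the Donsker theorem that we know of combines one of them with the tightness argument just described.

The present proof replaces both parts by one identity,

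$$\sqrt N\,\big(\pi_n^N(f)-\pi_n(f)\big)=\frac1{\sqrt N}\sum_{i=1}^N h_{t,f}(T_i)\,\Big|_{t=\tau}. \tag{1.1}$$

Here the $T_i$ are i.i.d. trees whose law does not depend on $N$, each function $h_{t,f}$ is centered, and the random vector $\tau$ tends to $(1,\dots,1)$. A single application of the i.i.d. Donsker theorem then gives the marginals and the tightness together. We need no decomposition into local errors, no limit theorem for martingales or triangular arrays, no conditional chaining, and no preliminary law of large numbers for the particles.

The ingredients have their own history. Forests with Poisson offspring were proposed as a particle filter of random size by Miasojedow, Niemiro and Startek [14], and pruned Galton–Watson trees are studied by Aldous and Pitman [1]. Embedding multinomial sampling in Poisson processes is classical (see Holst [12]). So is the evaluation of an i.i.d. sum at a random index (Anscombe [2], and Scalia-Tomba [16] for epidemic models). Chan and Lai [3] group the particles by initial ancestor within a martingale analysis, and Giné and Wellner [11] apply empirical process methods to branching Brownian particles. We have not found in the literature the representation (1.1) of the fixed-size system, or its use for these theorems.

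### 1.2. Description of the Model

Let $E$ be a Polish space and $\mathbf M_1(E)$ the set of its Borel probability measures. All functions are measurable, and $\|f\|$ is the supremum norm. We are given $\pi_0\in\mathbf M_1(E)$, Markov kernels $K_n$ on $E$, and bounded functions $g_n:E\to(0,\infty)$, $n\ge1$. Set

$$\phi_n(\mu)(f)=\frac{\mu(g_nK_nf)}{\mu(g_n)},\qquad \pi_n=\phi_n(\pi_{n-1}).$$

The particle system is the Markov chain $\xi_n=(\xi_n^1,\dots,\xi_n^N)$ on $E^N$ with initial law $\pi_0^{\otimes N}$ and transitions

$$\mathbb P(\xi_n\in\cdot\mid\xi_0,\dots,\xi_{n-1})=\phi_n(\pi_{n-1}^N)^{\otimes N},\qquad \pi_n^N=\frac1N\sum_{i=1}^N\delta_{\xi_n^i}. \tag{1.2}$$

We write $W_n^N=\sqrt N(\pi_n^N-\pi_n)$. The bounded kernels

$$Q_p(x,dy)=\frac{g_p(x)}{\pi_{p-1}(g_p)}\,K_p(x,dy)$$

satisfy

$$\pi_{p-1}Q_p=\pi_p,\qquad \mu Q_p=\mu(Q_p1)\,\phi_p(\mu). \tag{1.3}$$

### 1.3. Statement of the Main Results

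As in [8], $\mathcal F$ is a countable, uniformly bounded class of functions on $E$, normalized so that $\|f\|\le1$. We write $\|\cdot\|_{\mathcal F}$ for the norm of $l^\infty(\mathcal F)$. Let $N(\varepsilon,\mathcal F,L_2(\mu))$ be the covering number of $\mathcal F$ by $L_2(\mu)$-balls of radius $\varepsilon$, and put

$$\mathcal N(\varepsilon,\mathcal F)=\sup_{\mu\in\mathbf M_1(E)}N(\varepsilon,\mathcal F,L_2(\mu)),\qquad I(\mathcal F)=\int_0^1\sqrt{\log\mathcal N(\varepsilon,\mathcal F)}\,d\varepsilon .$$

**Theorem 1 [Glivenko–Cantelli].** *Suppose that $\mathcal N(\varepsilon,\mathcal F)<\infty$ for all $\varepsilon>0$. Then, for all $n\ge0$ and $\varepsilon>0$,*

$$\sum_{N\ge1}\mathbb P\big(\|\pi_n^N-\pi_n\|_{\mathcal F}>\varepsilon\big)<\infty .$$

*Hence $\|\pi_n^N-\pi_n\|_{\mathcal F}\to0$ almost surely, however the systems of different sizes are coupled.*

**Theorem 2 [Donsker].** *Suppose that $I(\mathcal F)<\infty$, and let $n\ge0$. Then $W_n^N$ converges in law in $l^\infty(\mathcal F)$ to a tight centered Gaussian process $W_n$ with*

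$$\mathbb E\big(W_n(f)W_n(f')\big)=\sum_{p=0}^n\pi_p(f_pf'_p),\qquad f_p=Q_{p+1}\cdots Q_n\big(f-\pi_n(f)\big). \tag{1.4}$$

An empty product of kernels is the identity. In the notation of [8], $Q_{p+1}\cdots Q_nf=g_{n|p}K_{n|p}(f)/\pi_p(g_{n|p})$, so (1.4) is the covariance found there. The two statements thus contain Theorems 1, 2, 5 and 6 of [8]. They require neither the condition (H3) on the kernels nor the lower bound on $g_n$ assumed in that paper. We do not discuss its further results on explicit tail bounds and uniformity in time, for which see also [7].

Besides elementary properties of Poisson processes [13] and Chernoff's bound, we use only the following classical theorem.

**Theorem A [i.i.d. samples].** *Let $T,T_1,T_2,\dots$ be i.i.d. in a measurable space. Let $\mathcal H$ be a class of measurable functions on that space with $|h|\le H$ for all $h\in\mathcal H$, where $\mathbb EH(T)^2<\infty$. Assume that every member of $\mathcal H$ is a pointwise limit of a sequence from a fixed countable subclass. Put*

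$$G^N(h)=\frac1{\sqrt N}\sum_{i=1}^N\big(h(T_i)-\mathbb Eh(T)\big),\qquad \mathcal N^*(\varepsilon)=\sup_RN\big(\varepsilon\|H\|_{L_2(R)},\mathcal H,L_2(R)\big),$$

*where $R$ ranges over the finitely supported probability measures with $R(H^2)>0$.*

*(a) If $\mathcal N^*(\varepsilon)<\infty$ for all $\varepsilon>0$, then $N^{-1/2}\,\mathbb E\|G^N\|_{\mathcal H}\to0$.*

*(b) If $\int_0^1\sqrt{\log\mathcal N^*(\varepsilon)}\,d\varepsilon<\infty$, then $G^N$ converges in law in $l^\infty(\mathcal H)$ to a tight centered Gaussian process with covariance $\mathrm{Cov}(h(T),h'(T))$. Moreover, for every $\varepsilon>0$,*

$$\lim_{\rho\downarrow0}\limsup_{N\to\infty}\mathbb P^*\Big(\sup_{\|h(T)-h'(T)\|_2\le\rho}|G^N(h)-G^N(h')|>\varepsilon\Big)=0. \tag{1.5}$$

Here $\mathbb P^*$ is outer probability. Part (a) is a special case of [17, Theorem 2.4.3]. Part (b) is the Koltchinskii–Pollard theorem [17, Theorem 2.5.2 and Section 2.1.2]. It concerns one fixed law and involves no dependence. Its version for bounded countable classes is the case $n=0$ of Theorem 2, so any proof of Theorem 2 has to quote or reprove that much.

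The theorems are proved in Section 2. Section 3 records their meaning for nonlinear filtering.

## 2. GLIVENKO–CANTELLI AND DONSKER THEOREMS

We fix $n$, define the tree, and prove three lemmas about it.

The tree $T$ has generations $0,\dots,n$. Generation $0$ is a single root, whose position has law $\pi_0$. Given generations $0,\dots,p-1$, the individuals of generation $p-1$ reproduce independently. The children of an individual at position $x$ are the points $(s,y)$ of a Poisson process on $(0,\infty)\times E$ with intensity

$$ds\;Q_p(x,dy).$$

We call $s$ the *label* of the child and $y$ its *position*. Listing siblings by increasing label makes $T$ a random element of a countable product of Polish spaces.

Given thresholds $t=(t_1,\dots,t_n)\in[0,\infty)^n$, we prune the tree as follows. The root is kept, and an individual of generation $p$ is kept if its parent is kept and its label is at most $t_p$. Let $Z_{p,t}$ be the sum of the Dirac masses at the positions of the kept individuals of generation $p$. This measure is nondecreasing in $t$ and depends only on $t_1,\dots,t_p$. By superposition, conditionally on the earlier generations,

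$$Z_{p,t}\ \text{ is a Poisson random measure with intensity }\ t_p\,Z_{p-1,t}Q_p. \tag{2.1}$$

Write $\mathbf 1=(1,\dots,1)$, $|t|=\max_p|t_p|$ and $\bar f=f-\pi_n(f)$. The functions in (1.1) are

$$h_{t,f}(T)=Z_{n,t}(\bar f).$$

**Lemma 1.** *The mass $Z_{p,t}(1)$ has exponential moments of all orders. For bounded $f,f'$,*

$$\mathbb EZ_{p,t}(f)=t_1\cdots t_p\,\pi_p(f),\qquad \mathbb E\big(h_{\mathbf 1,f}(T)\,h_{\mathbf 1,f'}(T)\big)=\sum_{p=0}^n\pi_p(f_pf'_p).$$

*In particular, $\mathbb Eh_{t,f}(T)=0$ for every $t$.*

*Proof.* The mean follows by induction from (2.1) and (1.3). The exponential moments also follow by induction, since for $\lambda\ge0$

$$\mathbb Ee^{\lambda Z_{p,t}(1)}\le\mathbb E\exp\big(t_p\|Q_p1\|(e^\lambda-1)Z_{p-1,t}(1)\big).$$

Let $U_p=Z_{p,\mathbf 1}(f_p)$. By (2.1), given the earlier generations, $U_p$ has mean $U_{p-1}$ and variance $Z_{p-1,\mathbf 1}Q_p(f_p^2)$. Therefore $\mathbb EU_p^2=\mathbb EU_{p-1}^2+\pi_p(f_p^2)$. Since $\mathbb EU_0^2=\pi_0(f_0^2)$ and $U_n=h_{\mathbf 1,f}(T)$, summation and polarization give the covariance. $\square$

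Now take independent copies $T_1,\dots,T_N$ of $T$, with measures $Z^i_{p,t}$, and put

$$S_{p,t}=\frac1N\sum_{i=1}^NZ^i_{p,t}.$$

The particle system appears when the thresholds are chosen so as to keep exactly $N$ individuals in each generation of this forest.

**Lemma 2.** *There are random thresholds $\tau=\tau^N$ and a realization $(\xi_0,\dots,\xi_n)$ of the chain (1.2) such that*

$$\pi_p^N=S_{p,\tau},\qquad 0\le p\le n .$$

*For every $\delta>0$, the probability $\mathbb P(|\tau-\mathbf 1|>\delta)$ tends to zero exponentially fast in $N$.*

*Proof.* Let $\mathcal G_p$ be the $\sigma$-field generated by generations $0,\dots,p$ of the $N$ trees, and let $\xi_0$ list the positions of the roots. Suppose that $\tau_1,\dots,\tau_{p-1}$ and $\xi_{p-1}$ are $\mathcal G_{p-1}$-measurable, and that these thresholds keep exactly $N$ individuals in generation $p-1$, with positions $\xi_{p-1}$.

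Which individuals are kept is determined by $\mathcal G_{p-1}$. Hence, given $\mathcal G_{p-1}$, their children together form a Poisson process. By (1.3), its intensity is

$$ds\sum_{j=1}^NQ_p(\xi_{p-1}^j,dy)=r\,ds\;\phi_p(\pi_{p-1}^N)(dy),\qquad r=N\pi_{p-1}^N(Q_p1)\in(0,\infty).$$

This is a Poisson process of labels with rate $r$, marked by i.i.d. positions with law $\phi_p(\pi_{p-1}^N)$. Let $\tau_p$ be the $N$th smallest label, and let $\xi_p$ list the positions attached to the first $N$ labels. Both are $\mathcal G_p$-measurable, exactly these $N$ children are kept, and $\xi_p$ has the conditional law (1.2). This completes the construction.

For the last assertion, fix $\eta>0$, put $t_p^\pm=\exp(\pm2^p\eta)$, and set

$$A_p=S_{p,(t_1^-,\dots,t_{p-1}^-,t_p^+)}(1),\qquad B_p=S_{p,(t_1^+,\dots,t_{p-1}^+,t_p^-)}(1).$$

By Lemma 1, these are averages of $N$ i.i.d. variables with exponential moments, and their means are $e^{2\eta}$ and $e^{-2\eta}$. By Chernoff's bound, $B_p<1<A_p$ for all $1\le p\le n$, outside an event of exponentially small probability.

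These inequalities imply $t_p^-<\tau_p<t_p^+$ for every $p$. Indeed, suppose that this holds for the indices below $p$, and recall that $S_{p,\tau}(1)=1$. By monotonicity, $\tau_p\ge t_p^+$ would give $1\ge A_p$, and $\tau_p\le t_p^-$ would give $1\le B_p$. It remains to take $\eta$ small. $\square$

Let $M=Z_{n,(2,\dots,2)}(1)$, and discard the null set of trees with $M=\infty$. We shall apply Theorem A to

$$\mathcal H=\{h_{t,f};\ t\in[0,2]^n,\ f\in\mathcal F\},\qquad H=2M .$$

The envelope $H$ is square integrable by Lemma 1. The countability condition holds because $h_{t',f}\to h_{t,f}$ pointwise as rational $t'\in[0,2]^n$ decrease to $t$. The next lemma bounds the entropy. It uses the standard argument for classes obtained by integration (compare Nolan and Pollard [15] and [8, Lemma 3]).

**Lemma 3.** *For every $\varepsilon>0$,*

$$\mathcal N^*(4\varepsilon)\le(1+n/\varepsilon^2)^n\,\mathcal N(\varepsilon,\mathcal F).$$

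*Proof.* Let $R$ be a finitely supported law on trees with $R(M^2)>0$. Draw a tree from the law $M^2\,dR/R(M^2)$, and then draw uniformly one of the $M$ individuals counted by $M$. Let $\mu$ be the law of $(s,x)$, where $x$ is the position of this individual and $s=(s_1,\dots,s_n)$ lists the labels along its ancestral line.

The function $h_{t,f}$ is the sum of $1_{\{s\le t\}}\bar f(x)$ over these $M$ individuals, with $s\le t$ understood coordinatewise. The Cauchy–Schwarz inequality therefore gives

$$\|h_{t,f}-h_{t',f'}\|_{L_2(R)}\le\|M\|_{L_2(R)}\,\big\|1_{\{s\le t\}}\bar f(x)-1_{\{s\le t'\}}\bar f'(x)\big\|_{L_2(\mu)}. \tag{2.2}$$

Partition $[0,2]^n$ according to the integer parts of the $n$ numbers $n\varepsilon^{-2}\mu(s_p\le t_p)$. There are at most $(1+n/\varepsilon^2)^n$ cells. For $t,t'$ in the same cell,

$$\|1_{\{s\le t\}}-1_{\{s\le t'\}}\|^2_{L_2(\mu)}\le\sum_{p=1}^n|\mu(s_p\le t_p)-\mu(s_p\le t'_p)|\le\varepsilon^2 .$$

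Let $\mu_E$ be the law of $x$, and let $\nu=(\mu_E+\pi_n)/2$. Partition $\mathcal F$ into at most $\mathcal N(\varepsilon,\mathcal F)$ cells of $L_2(\nu)$-diameter at most $2\varepsilon$. For $f,f'$ in the same cell,

$$\|\bar f-\bar f'\|_{L_2(\mu_E)}\le\|f-f'\|_{L_2(\mu_E)}+\|f-f'\|_{L_2(\pi_n)}\le2\|f-f'\|_{L_2(\nu)}\le4\varepsilon .$$

Since $\|\bar f\|\le2$, on a product of two cells the right side of (2.2) is at most $6\varepsilon\|M\|_{L_2(R)}<4\varepsilon\|H\|_{L_2(R)}$. $\square$

From now on we use the realization of Lemma 2. This is legitimate because, $\mathcal F$ being countable, both theorems depend only on the law of $\xi_n$ for each $N$. We have $W_n^N(f)=\sqrt N\,S_{n,\tau}(\bar f)$, and every $h_{t,f}$ is centered. Consequently

$$W_n^N(f)=G^N(h_{\tau,f})\quad\text{for all }f\in\mathcal F,\qquad\text{on the event }\{\tau\in[0,2]^n\}. \tag{2.3}$$

### 2.1. Glivenko–Cantelli Theorem

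*Proof of Theorem 1.* Put $\Delta_N=\sup_{h\in\mathcal H}|\sum_{i\le N}h(T_i)|$. By (2.3),

$$\mathbb P\big(\|\pi_n^N-\pi_n\|_{\mathcal F}>\varepsilon\big)\le\mathbb P(|\tau-\mathbf 1|>1)+\mathbb P(\Delta_N>N\varepsilon).$$

The first term is summable by Lemma 2. By Lemma 3 and Theorem A(a), there is an integer $m$ with $\mathbb E\Delta_m<m\varepsilon/2$. For $N\ge m$, split the trees into $k=\lfloor N/m\rfloor$ blocks of size $m$ and fewer than $m$ remaining trees. The triangle inequality gives

$$\mathbb P(\Delta_N>N\varepsilon)\le\mathbb P\Big(\frac1k\sum_{j=1}^k\Delta_m^{(j)}>\frac{m\varepsilon}2\Big)+m\,\mathbb P\Big(H(T)>\frac{N\varepsilon}{2m}\Big),$$

where the $\Delta_m^{(j)}$ are independent copies of $\Delta_m$. Both $H(T)$ and $\Delta_m\le\sum_{i\le m}H(T_i)$ have exponential moments, so both terms decay exponentially in $N$. The Borel–Cantelli lemma gives the almost sure convergence. $\square$

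### 2.2. Donsker's Theorem

The argument does not use Theorem 1.

*Proof of Theorem 2.* By Lemma 3,

$$\int_0^1\sqrt{\log\mathcal N^*(\varepsilon)}\,d\varepsilon\le4I(\mathcal F)+4\int_0^1\sqrt{n\log(1+n/\varepsilon^2)}\,d\varepsilon<\infty ,$$

so Theorem A(b) applies to $\mathcal H$. In particular, $\{G^N(h_{\mathbf 1,f});f\in\mathcal F\}$ converges in law in $l^\infty(\mathcal F)$ to a tight centered Gaussian process. Its covariance is (1.4), by Lemma 1. By Slutsky's lemma, it remains to show that

$$\sup_{f\in\mathcal F}\big|W_n^N(f)-G^N(h_{\mathbf 1,f})\big|\longrightarrow0\quad\text{in probability}. \tag{2.4}$$

For $0<\delta<1$, let $D_\delta=Z_{n,(1+\delta)\mathbf 1}(1)-Z_{n,(1-\delta)\mathbf 1}(1)$. By monotonicity of the pruning,

$$|h_{t,f}(T)-h_{\mathbf 1,f}(T)|\le2D_\delta\qquad\text{whenever }|t-\mathbf 1|\le\delta,\ f\in\mathcal F .$$

Moreover $0\le D_\delta\le M$ and $\mathbb ED_\delta=(1+\delta)^n-(1-\delta)^n$. By dominated convergence, $\rho(\delta)=2\|D_\delta\|_2$ tends to $0$ with $\delta$.

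By (2.3), the probability that the supremum in (2.4) exceeds $\varepsilon$ is at most

$$\mathbb P(|\tau-\mathbf 1|>\delta)+\mathbb P^*\Big(\sup_{\|h(T)-h'(T)\|_2\le\rho(\delta)}|G^N(h)-G^N(h')|>\varepsilon\Big).$$

Let $N\to\infty$ and then $\delta\to0$. The first term vanishes by Lemma 2, and the second by (1.5). $\square$

**Remark 1.** The interaction is carried entirely by the $n$ numbers $\tau_p$. Changing the thresholds multiplies the mean measure of the tree by a scalar, which has no effect on a function centered under $\pi_n$. This is why the fluctuations of $\tau$ never have to be computed. By (2.4), the field $W_n^N$ is, uniformly on $\mathcal F$ and up to an error tending to zero in probability, the normalized i.i.d. sum $N^{-1/2}\sum_iZ^i_{n,\mathbf 1}(\bar f)$.

## 3. APPLICATION TO NONLINEAR FILTERING

Let the signal $X$ be a Markov chain with initial law $\pi_0$ and kernels $K_n$, and let $Y_n=b_n(X_{n-1})+V_n$ be observed in $\mathbb R^d$. Assume that the noises $V_n$ are independent of one another and of $X$, with bounded positive densities $q_n$. Fix an observation record $(y_n)$ and take $g_n(x)=q_n(y_n-b_n(x))$. By Bayes' formula, $\pi_n$ is the conditional law of $X_n$ given $Y_1=y_1,\dots,Y_n=y_n$.

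Theorems 1 and 2 apply for arbitrary kernels $K_n$ and arbitrary measurable, possibly unbounded, sensors $b_n$. For example, let $E=\mathbb R^k$ and let $\mathcal F$ consist of the indicators of the lower orthants with rational corners. This is a Vapnik–Červonenkis class, so $I(\mathcal F)<\infty$ [17, Theorem 2.6.4]. The Kolmogorov distance between the particle filter and the exact filter therefore tends to zero almost surely, and $\sqrt N$ times this distance converges in law to $\|W_n\|_{\mathcal F}$.
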